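# Finitely Many Balls Suffice: Exact ω-Regular Synthesis under Topological Fairness on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological fairness, due to Nazeri, Abate, Schmuck and Soudjani, replaces a continuous random disturbance by an opponent who must honor one fairness constraint for each ball of a countable basis. Its winning domain has so far been characterized only for reach-avoid objectives, with o-minimal data, a box of disturbances, and a fixed-point iteration that is assumed to terminate.

We characterize this domain for every ω-regular objective with a bounded safe set. The inputs are finite in number, the dynamics are any Borel map, and the additive disturbance ranges over any compact set that is the closure of its interior. We prove that finitely many balls determine the winning domain, and that the fair game reduces exactly to a safety game with a finite monitor. From each winning state, a Borel controller wins with no memory beyond a deterministic Rabin automaton for the objective. For reach-avoid objectives, the $\epsilon$-fixed point of Nazeri et al., proposed as an under-approximation, turns out to be exact for all small $\epsilon>0$.

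We also give the fair model an exact probabilistic meaning for bounded reach-avoid objectives, and for bounded Rabin objectives with memoryless controllers. There, fair winning is almost-sure winning that survives sufficiently small adversarial perturbations of the disturbance within its support. Finally, fair winning for bounded objectives and semialgebraic data is $\Sigma^0_2$-complete, so the number of balls needed is not computable.

## 1 Introduction

A controller for a noisy continuous-state system can be designed against the *worst* disturbance or against a *random* one. The first approach needs only the support of the noise, but it gives up whenever an impossibly unlucky sequence defeats the controller. The second discards such sequences, at the price of reasoning about distributions.

For *finite-state* systems, fairness combines the advantages of both. It depends only on supports, it captures almost-sure winning for Rabin objectives, and the resulting games are solved by fixed points [2, 3].

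For *continuous-state* systems, Nazeri et al. [1] recently introduced *topological fairness*: a rational ball that lies in the successor set infinitely often must be entered at infinitely many of those steps. They show that random disturbances behave in this way almost surely. Their synthesis theorem [1, Corollary 4.14] identifies the fair winning domain with a nested fixed point $Z_0$. Besides a bounded safe set, it needs four restrictions:

1. the objective is reach-avoid;
2. the dynamics, the safe set and the target are definable in an o-minimal structure;
3. the disturbance set is a box;
4. every fixed-point iteration terminates.

The last restriction already fails for a scalar linear system (Example 6.1). This leads to our question:

> *Is a bounded safe set enough to characterize the fair winning domain?*

We show that it is, and we remove all four restrictions.

**Contribution.** Throughout, the safe set is bounded, the input set is finite, the dynamics are Borel, and the disturbance set is compact and equal to the closure of its interior.

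Our main result is a compactness theorem for fairness (Theorem 3.1). For every ω-regular objective there is a number $J^*$ such that fairness on the first $J^*$ balls yields the whole fair winning domain. This domain is also the winning domain of an ordinary safety game, so it is the limit of one decreasing sequence of sets. From each winning state there is a Borel winning strategy whose only memory is a deterministic Rabin automaton for the objective. For Büchi, parity and Rabin objectives, the strategy is memoryless.

We then return to the reach-avoid fixed points $Z_\epsilon$ of [1]. We prove that $Z_\epsilon$ is the fair winning domain for all sufficiently small $\epsilon>0$. The same holds at $\epsilon=0$ if the dynamics are continuous on a dense open set (Theorem 4.1). This case contains the synthesis theorem of [1].

Next we obtain converses to the inclusion of fair winning in almost-sure winning. For reach-avoid objectives, and for Rabin objectives with memoryless controllers, fair winning equals *robust* almost-sure winning (Theorem 5.1). For reach-avoid objectives it equals plain almost-sure winning if the dynamics are continuous and nonsingular, the disturbance set is convex, the safe set and target are closed, and the target has null boundary (Theorem 5.2).

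These characterizations are not terminating algorithms, and they cannot be: for semialgebraic data, membership in the fair winning domain is $\Sigma^0_2$-complete (Theorem 6.4).

**Related work.** The closest work is [1], whose model and reach-avoid fixed point we use. That fixed point adapts the finite-state algorithm of Banerjee et al. [3]. Aminof et al. [4] show that fairness and almost-sure satisfaction can differ for general temporal goals even on finite systems.

Abstraction methods treat GR(1) objectives for linear systems [5], and Büchi and parity objectives for nonlinear ones [6, 7]. They give inner and outer approximations of the almost-sure domain. Complete supermartingale certificates [8] address almost-sure satisfaction using the transition probabilities. We know of no earlier exact description of the topologically fair domain beyond [1].

Reducing liveness to safety by watching for a bad cycle goes back to Biere et al. [9], and reductions from finite parity games to safety games go back to Bernet et al. [10]. For infinite-state systems, Padon et al. [11] detect cycles in a finite abstraction, which is sound but not complete in general. Our reduction is complete because two paths can be joined whenever one ends by enabling a ball in which the other begins. This is a pathwise analogue of regeneration at a small set of a Markov chain [12].

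Two of our lemmas belong to the theory of Rabin games, and we claim no novelty for them. Lemma 3.5 is a form of the Rabin measures of Klarlund and Kozen [13]. Lemma 3.7 is the memoryless determinacy theorem of Klarlund [14] and Zielonka [15], for countably many pairs. Infinite products and countable unions of positional objectives are treated in much greater generality in [16, 17]. We include direct proofs of both lemmas.

## 2 Preliminaries

We write $[1;J]=\{1,\dots,J\}$. The interior and boundary of $A\subseteq\mathbb R^n$ are $A^\circ$ and $\partial A$, the open ball around $y$ of radius $r$ is $B(y,r)$, and $\lambda$ is Lebesgue measure. A set is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic.

**Definition 2.1 (System).** A system consists of a Borel set $\mathcal X\subseteq\mathbb R^n$, a finite input set $\mathcal U$, a non-empty compact set $\mathcal W\subseteq\mathbb R^n$ that is the closure of its interior, and a Borel map $f:\mathcal X\times\mathcal U\to\mathbb R^n$ with
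$$\mathrm{Post}(x,u):=f(x,u)+\mathcal W\subseteq\mathcal X .$$
It evolves by $x_{k+1}=f(x_k,u_k)+w_k$. The $w_k$ are i.i.d. with a law $\mu$ on $\mathcal W$ whose density is positive almost everywhere on $\mathcal W$.

In the associated game, Player 0 picks $u_k$ and Player 1 picks $x_{k+1}\in\mathrm{Post}(x_k,u_k)$. A *strategy* of Player 0 is a Borel map from histories to inputs. We say *unrestricted strategy* when measurability is not required. The choices of Player 1 are arbitrary.

**Definition 2.2 (Fair plays [1]).** Fix a computable enumeration $B_1,B_2,\dots$ of the open balls with rational center and positive rational radius. The ball $B_j$ is *enabled* at step $k$ if $B_j\subseteq\mathrm{Post}(x_k,u_k)$. It is *served* at step $k$ if moreover $x_{k+1}\in B_j$. A play is *fair* if every ball that is enabled infinitely often is served infinitely often. It is *$J$-fair* if this holds for $B_1,\dots,B_J$.

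**Definition 2.3 (Bounded objective).** A bounded objective $\varphi$ is given by:

- Borel sets $T\subseteq Q\subseteq\mathcal X$ with $Q$ bounded, for which we put $D:=Q\setminus T$;
- a Borel labeling $\ell:\mathcal X\times\mathcal U\to\Sigma$, where $\Sigma$ is finite;
- a complete deterministic automaton over $\Sigma$, with finite state set $M$, initial state $q_{\rm in}$, and finitely many Rabin pairs $(G_i,R_i)$ of sets of transitions.

A set of transitions is *accepting* if, for some $i$, it meets $G_i$ and misses $R_i$. Otherwise it is *rejecting*. The automaton reads $\ell(x_0,u_0)\,\ell(x_1,u_1)\cdots$. A play satisfies $\varphi$ if its first state outside $D$ lies in $T$, or if it stays in $D$ forever and the set of transitions taken infinitely often is accepting.

With $T=\emptyset$, this expresses any ω-regular property together with invariance of $Q$. We call $\varphi$ a *Rabin objective* if $|M|=1$; this includes Büchi and parity conditions on Borel sets. If in addition there are no pairs, $\varphi$ is the *reach-avoid objective*.

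The domains $\mathrm{Win}^{\rm f}$, $\mathrm{Win}^{{\rm f},J}$ and $\mathrm{Win}^{\rm p}$ consist of the states from which some strategy ensures $\varphi$ on all fair plays, on all $J$-fair plays, and almost surely, respectively. Clearly $\mathrm{Win}^{{\rm f},J}\subseteq\mathrm{Win}^{\rm f}$, and $\mathrm{Win}^{\rm f}\subseteq\mathrm{Win}^{\rm p}$ by [1, Theorem 3.6].

Call $(x,u)$ *admissible* if $x\in D$ and $\mathrm{Post}(x,u)\subseteq Q$. We use three elementary facts.

**(F1)** *There is $J_0$ such that every admissible pair enables one of $B_1,\dots,B_{J_0}$.* Indeed, $\mathcal W$ contains a ball of some radius $r$. Cover $Q$ by finitely many basis balls of radius at most $r/2$. Every ball of radius $r$ centered in $Q$ contains one of them.

**(F2)** *Round robin* [1, Lemma 4.13]. Fix a family of basis balls. From some step on, let Player 1 move to any point of an enabled member $B_j$ that minimizes $j$ plus the number of its earlier services. Then the play is fair for that family. For if $B_j$ is served only $c$ times, each later step enabling it serves a ball whose score is at most $j+c$, and this can happen only finitely often.

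**(F3)** *An unrestricted strategy that wins all fair plays from $x_0$ uses only admissible pairs until the play leaves $D$, and $x_0\in Q$.* Otherwise Player 1 leaves $Q$ before reaching $T$ and continues by round robin.

## 3 Fairness on Finitely Many Balls

Fix a system and a bounded objective. Section 3.1 defines, for each $J\ge J_0$, the winning domain $\Lambda_J$ of a safety game. Sections 3.2 and 3.3 prove that it is sound for every $J$ and complete for large $J$.

**Theorem 3.1 (Finite basis theorem).** *For every system and every bounded objective, the following hold.*

1. *For every $J\ge J_0$, the set $\Lambda_J$ is coanalytic and $\Lambda_J\subseteq \mathrm{Win}^{{\rm f},J}\subseteq\mathrm{Win}^{\rm f}$.*
2. *There is $J^*\geq J_0$ such that*
$$\Lambda_J=\mathrm{Win}^{{\rm f},J}=\mathrm{Win}^{\rm f}\qquad\text{for all }J\ge J^*.$$
*Allowing unrestricted strategies does not enlarge $\mathrm{Win}^{\rm f}$.*
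3. *Let $J\ge J^*$ and let $A\subseteq\mathrm{Win}^{\rm f}$ be analytic, for instance a single state. There is a Borel map $\rho:\mathcal X\times M\to\mathcal U$ such that the strategy $u_k=\rho(x_k,q_k)$, with $q_k$ the current automaton state, wins every $J$-fair play from $A$.*

The idea is that a losing fair play has a finite witness, which we call a loop. The controller is safe if it avoids all loops. Conversely, if a strategy depending only on $(x,q)$ allowed loops for arbitrarily large $J$, these could be joined into a single fair losing play.

### 3.1 Loops and the Safety Fixed Point

Fix $J\ge J_0$. A *letter* is a triple $a=(t,E,S)$, where $t$ is a transition of the automaton, $S\subseteq E\subseteq[1;J]$, and $E\cap[1;J_0]\ne\emptyset$.

A *position* is a pair $(x,q)\in\mathcal X\times M$. A step from $(x,q)$ to $(x',q')$ under an input $u$, with $(x,u)$ admissible, *spells* a letter. Here $t$ is the transition taken, and $E$ and $S$ list the enabled and the served balls among the first $J$. The letter is a Borel function of the step, since each set $\{z: B_j\subseteq z+\mathcal W\}$ is closed.

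An infinite word of letters $a_i=(t_i,E_i,S_i)$ is *good* if its recurring transitions form an accepting set, or if some $j$ lies in infinitely many $E_i$ but only finitely many $S_i$. This is a Rabin condition on letters. A $J$-fair play that stays in $D$ and spells a good word satisfies $\varphi$.

**Definition 3.2 (Loop).** A word $a_0a_1\cdots a_m$ with $m\geq1$ is a *$J$-loop* if

- (L1) $S_0\cap E_m\cap[1;J_0]\neq\emptyset$, and $t_0$ and $t_m$ have the same target state;
- (L2) $E_1\cup\dots\cup E_m\subseteq S_1\cup\dots\cup S_{m-1}$;
- (L3) $\{t_1,\dots,t_m\}$ is rejecting.

**Lemma 3.3.** *Every infinite word that is not good has a $J$-loop as a factor.*

*Proof.* Delete a prefix so that every remaining letter occurs infinitely often. The set of remaining transitions is rejecting, and every index in some $E_i$ lies in some $S_{i'}$. Choose $j\le J_0$ in some $E_i$, and then a letter $a=(t,E,S)$ of the word with $j\in S$. Take a factor that begins and ends with $a$ and contains every remaining letter in between. It satisfies (L1)–(L3). ∎

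Whether a word is a loop depends only on its first letter, its last letter, and the set of letters in between. So the words with no loop as a factor form a prefix-closed regular language. Fix a finite deterministic automaton with a partial transition function $c\mapsto c\cdot a$ whose run is defined on exactly these words. We call it the *monitor*. Its state set is $C$, and every state is reachable from the initial state $c_{\rm in}$. By Lemma 3.3, and since goodness ignores prefixes,
$$\text{every infinite path of the monitor spells a good word.}\tag{1}$$

A step from $(x,q)$ to $(x',q')$ with letter $a$ takes the triple $(x,q,c)$ to its *successor* $(x',q',c\cdot a)$. For $Y\subseteq Q\times M\times C$, let $\mathrm{Safe}_u(Y)$ be the set of triples $(x,q,c)$ such that $(x,u)$ is admissible and all successors under $u$ are defined and lie in $Y$. Put
$$Y_0=Q\times M\times C,\qquad Y_{k+1}=(T\times M\times C)\cup\bigcup_{u\in\mathcal U}\mathrm{Safe}_u(Y_k),$$
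$$Y_\infty=\bigcap_{k\in\mathbb N}Y_k,\qquad \Lambda_J=\{x:(x,q_{\rm in},c_{\rm in})\in Y_\infty\}.\tag{2}$$
The sets $Y_k$ decrease. Since $\mathcal U$ is finite, a triple of $Y_\infty$ with $x\in D$ has one input that works for infinitely many $k$, and hence for all $k$. So $Y_\infty$ is the greatest fixed point of the iteration.

### 3.2 Soundness

**Proposition 3.4.** *Let $J\ge J_0$. The set $\Lambda_J$ is coanalytic. For every analytic $A\subseteq\Lambda_J$, some Borel map $\rho:\mathcal X\times M\to\mathcal U$ wins all $J$-fair plays from $A$.*

Staying in $Y_\infty$ wins by (1). It remains to make the choice of input measurable and to remove the monitor from the controller's memory. For the second task we order the monitor states so that moving down is harmless.

**Lemma 3.5 (cf. [13]).** *Suppose that every infinite path of a finite edge-labeled graph satisfies a Rabin condition on labels. Then the vertices have a linear order $\preceq$ such that every infinite sequence of edges with $\mathrm{source}(e_{i+1})\preceq\mathrm{target}(e_i)$ for all $i$ satisfies the condition.*

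*Proof.* We use induction on the number of edges. Order the strongly connected components so that edges between components go down.

Consider a component that contains an edge. A path traversing all its edges infinitely often satisfies some pair $(G,R)$. So no edge of the component has a label in $R$, and some edge has a label in $G$. Delete the edges with labels in $G$, and order the vertices of the component by induction.

A sequence as in the statement eventually uses only edges of one component. If it sees that component's $G$ infinitely often, it satisfies $(G,R)$. Otherwise the induction hypothesis applies to a suffix. ∎

*Proof of Proposition 3.4.* Coanalytic sets are closed under Borel preimages, countable unions and intersections, and universal quantification over $\mathbb R^n$. Hence all the sets $Y_k$, $Y_\infty$, $\mathrm{Safe}_u(Y_\infty)$ and $\Lambda_J$ are coanalytic.

Novikov's separation theorem [18, Theorem 28.5] says that countably many analytic sets with empty intersection have Borel supersets with empty intersection. Taking complements, if finitely many coanalytic sets cover an analytic set, then so do suitable Borel subsets of them.

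Let $A_0=A\times\{q_{\rm in}\}\times\{c_{\rm in}\}$. Given an analytic set $A_k\subseteq Y_\infty$, choose Borel sets $I_{k,u}\subseteq\mathrm{Safe}_u(Y_\infty)$, for $u\in\mathcal U$, that cover $A_k\cap(D\times M\times C)$. Let $A_{k+1}$ be the union over $u$ of the sets of $u$-successors of $I_{k,u}$. It is again an analytic subset of $Y_\infty$.

Put $I_u=\bigcup_kI_{k,u}$. These sets are Borel. Every point of $A_0$, and every $u$-successor of a point of $I_u$, either has its state in $T$ or lies in some $I_{u'}$.

By (1) we can order $C$ as in Lemma 3.5. Order $\mathcal U$ arbitrarily. At the position $(x,q)$, take the lexicographically least $(c,u)$ with $(x,q,c)\in I_u$ and put $\rho(x,q)=u$. If there is no such pair, use a fixed input. This map is Borel.

Consider a play from $A$ that follows $\rho$. By induction, as long as it is in $D$, the least pair $(c_i,u_i)$ exists and $(x_i,u_i)$ is admissible. If $x_{i+1}\in D$, then minimality gives $c_{i+1}\preceq c_i\cdot a_i$. So the play either leaves $D$ into $T$, or it stays in $D$ and spells a good word by Lemma 3.5. If it is $J$-fair, it satisfies $\varphi$. ∎

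### 3.3 Completeness

**Proposition 3.6.** *There is $J^*\ge J_0$ such that, for all $J\geq J^*$, the set $\Lambda_J$ contains every state from which an unrestricted strategy wins all fair plays.*

Paths can be joined only if the strategy does not remember how it arrived at a position. Such a strategy exists because "unfair or accepted" is a Rabin condition with countably many pairs.

An *arena* is a directed graph without dead ends, of any cardinality, whose vertices are divided between the two players. Strategies on arenas carry no measurability requirement.

**Lemma 3.7.** *Let $(G_j,R_j)_{j\in\mathbb N}$ be pairs of vertex sets in an arena. Player 0 wins a play if, for some $j$, it visits $G_j$ infinitely often and $R_j$ finitely often. Let $P$ be the set of vertices from which Player 0 has a winning strategy. Then one memoryless strategy wins from all of $P$ and keeps the play in $P$.*

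*Proof.* A *subarena* is a vertex set $H$ without dead ends. Let $P(H)$ be the set of vertices from which Player 0 wins the game restricted to $H$ with a memoryless strategy. Call $H$ *barren* if $P(H)=\emptyset$.

Well-order the memoryless strategies on $H$, and at each vertex of $P(H)$ follow the least one that wins from it. The winning condition ignores prefixes. So along a play the strategy being followed never increases and is eventually constant. This gives one memoryless strategy that wins from $P(H)$ and stays there.

It follows that $H\setminus P(H)$ is a subarena that Player 0 cannot leave within $H$. It is barren, because a memoryless winning strategy in it could be combined with the one on $P(H)$.

Let $V$ be the whole arena. It remains to show that no strategy $\sigma$ wins from a vertex $v\notin P(V)$. A *stage* is a pair $(h,H)$ such that $H$ is barren, $h$ is a history from $v$ that follows $\sigma$ and ends in $H$, and after $h$ the strategy $\sigma$ stays in $H$ as long as Player 1 does. The pair $(v,V\setminus P(V))$ is a stage.

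*Claim.* Given a stage $(h,H)$ and an index $j$, there is a stage $(h',H')$ such that $h'$ extends $h$ inside $H$, $H'\subseteq H$, and either $h'$ ends in $R_j$ or $H'\cap G_j=\emptyset$.

Let $H^*$ be the set of last vertices of those extensions of $h$ inside $H$, including $h$ itself, that follow $\sigma$. It is a subarena that Player 1 cannot leave within $H$. So it is barren, and each of these extensions forms a stage with $H^*$. If $H^*$ meets $R_j$, we are done.

Otherwise, remove from $H^*$ the attractor of $G_j$, that is, the vertices from which Player 0 can force a visit to $G_j$ within $H^*$. The remainder $K$ is a subarena that Player 0 cannot leave within $H^*$.

Suppose that $P(K)=K$. Let Player 0 use a memoryless attractor strategy outside $K$, stay in $H^*$ at vertices of $G_j$, and use the memoryless winning strategy on $K$. Each play then either visits $G_j$ infinitely often and never visits $R_j$, or eventually stays in $K$. Player 0 wins in both cases, although $H^*$ is barren and non-empty.

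So $H'=K\setminus P(K)$ is non-empty. It is barren and disjoint from $G_j$, and Player 0 cannot leave it within $H^*$. Extending $h$ to a vertex of $H'$ proves the claim.

Apply the claim along a sequence in which every index occurs infinitely often, adding one move inside the current subarena after each application. The limit play follows $\sigma$. For every $j$, it visits $R_j$ infinitely often or eventually avoids $G_j$. So $\sigma$ loses. ∎

*Proof of Proposition 3.6.* Form an arena whose vertices are the positions $(x,q)$, the triples $(x,q,u)$, and the steps $(x,q,u,x')$. Player 0 chooses $u$, Player 1 chooses $x'$, and a step leads to the next position. Positions with $x\notin D$ have only a self-loop. Use the following Rabin pairs:

- the pairs of the automaton, read on steps;
- for each $j$, the steps that enable $B_j$, paired with the steps that serve it;
- the positions with $x\in T$, paired with the empty set.

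Let $P$ and a memoryless strategy $\rho$ be given by Lemma 3.7. If an unrestricted strategy wins all fair plays from $x$, then $(x,q_{\rm in})\in P$ by (F3). No position of $P$ lies outside $Q$, so $\rho$ uses admissible pairs at the positions of $P$ with $x\in D$.

We claim that for only finitely many $J$ does some path in $P$ that follows $\rho$ spell a $J$-loop. Suppose otherwise. Give each such loop a *type* $(j,q,F)$, where $j\in S_0\cap E_m\cap[1;J_0]$, $q$ is the common target of $t_0$ and $t_m$, and $F=\{t_1,\dots,t_m\}$. The number of types is finite and independent of $J$. So there are $J_1<J_2<\cdots$ and paths spelling $J_k$-loops of a single type $(j,q,F)$.

Let $\gamma_k$ be the $k$-th path with its first step removed. It starts at a position $(y_k,q)$ with $y_k\in B_j$. Its last step enables $B_j$ and takes the automaton to $q$. We may therefore redirect that last step to $(y_{k+1},q)$.

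The result is an infinite play $\gamma_1\gamma_2\cdots$ in $P$ that follows $\rho$ and stays in $D$. Its set of recurring transitions is $F$, which is rejecting. If a ball $B_i$ is enabled infinitely often, then it is enabled in infinitely many $\gamma_k$ with $J_k\ge i$. By (L2), each of these paths serves $B_i$ at a step that was not redirected. So the play is fair and satisfies none of the pairs. This contradicts the choice of $\rho$ and proves the claim.

Choose $J^*\geq J_0$ larger than all exceptional values, and let $J\ge J^*$ and $(x,q_{\rm in})\in P$. Run $\rho$ together with the monitor from $(x,q_{\rm in},c_{\rm in})$, stopping at $T$. The monitor never blocks. So the set of reachable triples is contained in every $Y_k$, by induction on $k$. Hence $x\in\Lambda_J$. ∎

*Proof of Theorem 3.1.* Proposition 3.4 with singletons $A$ gives part 1. Proposition 3.6 closes the chain of inclusions and gives part 2. Part 3 is Proposition 3.4 for $J\ge J^*$. ∎

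### 3.4 Discussion

Whenever $\mathrm{Win}^{\rm f}$ is Borel, part 3 provides one strategy for the entire domain. This is the case if all data are definable in an o-minimal structure, since each $Y_k$ is then definable. For Rabin objectives the strategy is memoryless. Boundedness of $Q$ entered only through (F1), and it cannot be dropped (Example 6.3).

## 4 Reach-Avoid Synthesis without Finite Convergence

Let $\varphi$ be a bounded reach-avoid objective. For $\epsilon\ge0$, Nazeri et al. [1] define
$$\mathrm{ALpre}^\epsilon(Y,X)=\{x:\exists u\ \ \mathrm{Post}(x,u)\subseteq Y\text{ and }\lambda(\mathrm{Post}(x,u)\cap X^\circ)>\epsilon\},$$
$$\Psi_Y(X)=T\cup\bigl(Q\cap\mathrm{ALpre}^\epsilon(Y,X)\bigr),\qquad \Phi_\epsilon(Y)=\mu X.\,\Psi_Y(X),\qquad Z_\epsilon=\nu Y.\,\Phi_\epsilon(Y).$$
The least and greatest fixed points are taken among all subsets of $\mathcal X$. They exist by monotonicity, whether or not any iteration terminates. In particular, $Y\subseteq\Phi_\epsilon(Y)$ implies $Y\subseteq Z_\epsilon$.

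**Theorem 4.1.** *For every system and every bounded reach-avoid objective,*
$$Z_\epsilon=\mathrm{Win}^{\rm f}\qquad\text{whenever}\qquad 0<\epsilon<\min_{j\le J^*}\lambda(B_j).$$
*For these $\epsilon$, the inner iteration at $Y=Z_\epsilon$ reaches its limit within $J^*+1$ rounds. If each $f(\cdot,u)$ is continuous on a dense open subset of $Q^\circ$, then also $Z_0=\mathrm{Win}^{\rm f}$.*

Definable maps satisfy the last condition, by cell decomposition [21]. The theorem is the conjunction of the next two lemmas.

### 4.1 Soundness

The proof studies the open set that a fair play fills densely. At the least rank that meets this set, the promised progress cannot be delivered.

**Lemma 4.2.** *We have $Z_\epsilon\subseteq\mathrm{Win}^{\rm f}$ for every $\epsilon>0$. Under the continuity condition of Theorem 4.1, the same holds for $\epsilon=0$.*

*Proof.* Write $Z=Z_\epsilon$, and define $X^\alpha=\bigcup_{\beta<\alpha}\Psi_Z(X^\beta)$ for ordinals $\alpha$. These sets increase to $Z$. For $x\in Z\setminus T$, let $\beta$ be least with $x\in\Psi_Z(X^\beta)$, and choose an input that witnesses $x\in\mathrm{ALpre}^\epsilon(Z,X^\beta)$.

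This unrestricted strategy keeps the play in $Z\subseteq Q$ until it reaches $T$. By Theorem 3.1(2), it suffices to show that every fair play from $Z$ that follows it reaches $T$. Suppose that one does not.

The points $z_k=f(x_k,u_k)$ form a bounded sequence. Let $\Omega$ be the union of the sets $z+\mathcal W^\circ$ over its accumulation points $z$. A basis ball whose closure lies in $z+\mathcal W^\circ$ is enabled whenever $z_k$ is close to $z$. Hence $\Omega$ is a non-empty open subset of $Z$. By fairness, the play visits every non-empty open subset of $\Omega$ infinitely often.

Let $\alpha$ be least such that $O:=\Omega\cap(X^\alpha)^\circ$ is non-empty. The open set $N=\bigcup_{\beta<\alpha}(X^\beta)^\circ$ is disjoint from $\Omega$. Put
$$g(z)=\lambda\bigl((z+\mathcal W)\cap N\bigr).$$
This function is continuous, since translation is continuous in $L^1$. As $\mathcal W$ is the closure of its interior, $g(z)>0$ implies that $z+\mathcal W^\circ$ meets $N$. Therefore
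$$g\text{ vanishes at every accumulation point of }(z_k).\tag{3}$$
On the other hand, the choice of inputs gives $g(z_k)>\epsilon$ whenever $x_k\in O$, which happens infinitely often. For $\epsilon>0$ this contradicts (3).

For $\epsilon=0$, note that $O\subseteq Q^\circ$. Choose a non-empty open set $O'\subseteq O$ on which every $f(\cdot,u)$ is continuous. The finitely many sets $O_u=\{x\in O':g(f(x,u))>0\}$ are open, so their boundaries are nowhere dense. Pick $x^*\in O'$ outside all these boundaries.

There is a subsequence along which $x_k\to x^*$ inside $O'$ and $u_k$ is a constant $u$. These $x_k$ lie in $O_u$, so $x^*\in O_u$. Then $f(x^*,u)$ is an accumulation point of $(z_k)$ at which $g$ is positive, again contradicting (3). ∎

### 4.2 Completeness

With finitely many balls, the inner iteration can absorb a new ball only finitely often.

**Lemma 4.3.** *Let $J=J^*$, $0\le\epsilon<\min_{j\le J}\lambda(B_j)$ and $Z=\mathrm{Win}^{\rm f}$. Put $X_0=\emptyset$ and $X_{m+1}=\Psi_Z(X_m)$. Then $Z\subseteq X_{J+1}$, and hence $Z\subseteq Z_\epsilon$.*

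*Proof.* For some $m\le J$, the sets $X_m$ and $X_{m+1}$ contain the same balls among $B_1,\dots,B_J$. Suppose that $x_0\in Z\setminus X_{m+1}$. By Theorem 3.1, some strategy wins all $J$-fair plays from $x_0$.

Suppose that the play has so far stayed in $Z\setminus X_{m+1}\subseteq D$, and that the strategy chooses $u$ at the current state $x$. Its continuation wins from every successor, so $\mathrm{Post}(x,u)\subseteq Z$. Since $x\notin X_{m+1}$, we have $\lambda(\mathrm{Post}(x,u)\cap X_m^\circ)\le\epsilon$. So no enabled ball among the first $J$ is contained in $X_m$, and therefore none is contained in $X_{m+1}$. At least one is enabled, by (F1).

Player 1 can thus play round robin on the first $J$ balls while always choosing points outside $X_{m+1}$. The resulting play is $J$-fair and avoids $T$, a contradiction. Hence $Z\subseteq X_{m+1}\subseteq X_{J+1}\subseteq\Phi_\epsilon(Z)$. ∎

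## 5 Fair and Almost-Sure Winning

The inclusion $\mathrm{Win}^{\rm f}\subseteq\mathrm{Win}^{\rm p}$ can be strict, even for bounded objectives (Example 6.2). This section shows that, for reach-avoid objectives and for Rabin objectives with memoryless controllers, what the fair model misses is exactly the winning that is not robust. It then gives conditions under which nothing is missed.

### 5.1 Robust Almost-Sure Winning

A *$\delta$-perturbation* replaces each sample $w_k$ by a point $w_k'\in\mathcal W$ with $|w_k'-w_k|\le\delta$, chosen as a Borel function of $w_0,\dots,w_k$. A strategy *wins robustly* from $x_0$ if there is $\delta>0$ such that it satisfies $\varphi$ almost surely under every $\delta$-perturbation.

**Theorem 5.1.** *Let $\varphi$ be a bounded objective.*

1. *Every strategy given by Theorem 3.1(3) with $J=J^*$ wins robustly from $A$, with one $\delta$ that works throughout $\mathrm{Win}^{\rm f}$.*
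2. *For a reach-avoid objective, $x_0\in\mathrm{Win}^{\rm f}$ if and only if some strategy wins robustly from $x_0$.*
3. *For a Rabin objective, $x_0\in\mathrm{Win}^{\rm f}$ if and only if some memoryless strategy wins robustly from $x_0$.*

Small perturbations preserve fairness on finitely many balls. Conversely, they can round the noise to finitely many values, which traps the system in a finite set of losing states.

*Proof.* **Part 1.** Let $\delta$ be half the least radius of $B_1,\dots,B_{J^*}$. If one of these balls is enabled, then so is the concentric basis ball of half its radius. By [1, Lemma 3.4], the unperturbed successor enters an enabled basis ball with conditional probability at least a positive constant that depends only on the ball. The perturbed successor then lies in the original ball.

Lévy's conditional Borel–Cantelli lemma [19, §12.15] states that adapted events occur infinitely often, almost surely, when their conditional probabilities have a divergent sum. So the perturbed play is $J^*$-fair almost surely. This proves part 1 and the "only if" directions of parts 2 and 3.

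For the other directions, let $\rho$ win from $x_0$ under all $\delta$-perturbations. We make two observations.

(a) Every finite history that follows $\rho$ has positive probability under some $\delta$-perturbation. Indeed, $\mu(B(w,\delta))>0$ for all $w\in\mathcal W$, and the perturbation can move each sample to the required value whenever it is close enough. In particular, $x_0\in Q$, and $\rho$ uses only admissible pairs until the play leaves $D$.

(b) There is $J\ge J_0$ such that, for every admissible $(x,u)$ and every $y\in\mathrm{Post}(x,u)$, some $B_j$ with $j\le J$ lies in $\mathrm{Post}(x,u)\cap B(y,\delta)$. To see this, let $(z,w)$ range over the compact set $\{z:z+\mathcal W\subseteq\overline Q\}\times\mathcal W$. The open set $(z+\mathcal W^\circ)\cap B(z+w,\delta)$ is non-empty, so it contains the closure of a basis ball. That ball works for all nearby pairs, and compactness finishes the argument.

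**Part 2.** Choose $0<\epsilon<\min_{j\le J}\lambda(B_j)$. Let $Y$ consist of $T$ and all states that can be reached under $\rho$ before the play leaves $D$. Put $X=\Phi_\epsilon(Y)$. For each $j\le J$ with $B_j\not\subseteq X$, fix a point $y_j\in B_j\setminus X$.

Suppose that a history following $\rho$ inside $D$ ends at a state $x\notin X$, and that $\rho$ chooses $u$ there. Then $\mathrm{Post}(x,u)\subseteq Y$, so no enabled $B_j$ with $j\le J$ is contained in $X$. By (b), a perturbation can move every sampled successor to one of the points $y_j$, taking the first one that is possible. The new state again lies in $Y\setminus X\subseteq D$.

Repeating this avoids $T$ forever. By (a), this happens with positive probability under some $\delta$-perturbation, a contradiction. Hence $Y\subseteq\Phi_\epsilon(Y)$, and $x_0\in Z_\epsilon\subseteq\mathrm{Win}^{\rm f}$ by Lemma 4.2.

**Part 3.** Suppose that $\rho$ is memoryless and that a fair play from $x_0$ follows $\rho$ and violates $\varphi$. By (a), this play stays in $D$ and uses admissible pairs. By Lemma 3.3, it contains a $J$-loop. Let $y_1,\dots,y_m$ be the states from which the steps spelling $a_1,\dots,a_m$ start, and put $y_{m+1}:=y_1$. By (L1), $y_{i+1}\in\mathrm{Post}(y_i,\rho(y_i))$ holds for all $i\le m$.

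Use (a) to reach $y_1$ with positive probability, and then perturb as follows. At $y_i$, move the sampled successor $y$ to $y_{i+1}$ if their distance is less than $\delta$. Otherwise take the first enabled $B_j\subseteq B(y,\delta)$ with $j\le J$, and move to the first of $y_2,\dots,y_m$ that lies in $B_j$. The ball exists by (b), and the state exists by (L2).

The index $i$ now evolves as a finite Markov chain. It is irreducible, because each move around the cycle has positive probability. So all indices recur almost surely. Since $|M|=1$ and $\rho$ is memoryless, the recurring transitions are $\{t_1,\dots,t_m\}$, which is rejecting. This contradicts robust winning. ∎

### 5.2 When the Two Domains Coincide

**Theorem 5.2.** *Let $\varphi$ be a bounded reach-avoid objective. Suppose that $\mathcal W$ is convex, that $Q$ and $T$ are closed, and that $\lambda(\partial T)=0$. Suppose that each $f(\cdot,u)$ is continuous on $Q$ and nonsingular there, meaning that preimages of null sets are null. Then*
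$$\mathrm{Win}^{\rm p}=\mathrm{Win}^{\rm f}=Z_0.$$

A random trajectory almost surely avoids the boundaries at which an input stops being safe. This lets us propagate interior points of the inner fixed point backwards from the target.

*Proof.* By Theorem 4.1 it suffices to show $\mathrm{Win}^{\rm p}\subseteq Z_0$. Fix a strategy that wins almost surely from $x_0\notin T$. Let $\tau$ be the hitting time of $T$, and write $z_k=f(x_k,u_k)$. Let $K$ be the smallest closed set that almost surely contains all $x_k$ with $k<\tau$; it exists by second countability. Put
$$Y=K\cup T\subseteq Q,\qquad X=\Phi_0(Y),\qquad\Gamma=\{z:z+\mathcal W\subseteq Y\}.$$
The sets $Y$ and $\Gamma$ are closed. Since $\mu$ has support $\mathcal W$, almost surely $z_k\in\Gamma$ for all $k<\tau$.

We first show that $\lambda(\partial\Gamma)=0$. The complement of $\Gamma$ is the union of the convex sets $y-\mathcal W$ with $y\notin Y$. Shrink such a set by a factor $t\in(0,1)$ towards any of its points. The result stays inside it and has measure $t^n\lambda(\mathcal W)$. So for every $z\in\partial\Gamma$, the ball $B(z,2t\operatorname{diam}\mathcal W)$ meets the complement of $\Gamma$ in measure at least $t^n\lambda(\mathcal W)$. Thus no point of $\partial\Gamma$ is a density point of $\Gamma$, and Lebesgue's density theorem applies.

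For $k\geq1$, the law of $x_k$ is absolutely continuous. So almost surely all $w_k$ lie in $\mathcal W^\circ$, the state $x_\tau$ lies in $T^\circ\subseteq X^\circ$, and for $1\le k<\tau$ we have
$$z_k\in\Gamma^\circ\qquad\text{and}\qquad x_k\in z_{k-1}+\mathcal W^\circ\subseteq Q^\circ.$$

Fix such a trajectory, and suppose that $1\le k<\tau$ and $x_{k+1}\in X^\circ$. By continuity, every $x$ near $x_k$ lies in $Q$ and satisfies $f(x,u_k)\in\Gamma$ and $x_{k+1}\in f(x,u_k)+\mathcal W^\circ$. So $x\in\Psi_Y(X)=X$, and hence $x_k\in X^\circ$. Backward induction gives $x_k\in X^\circ$ for $1\le k\le\tau$.

Condition on the history up to time $k<\tau$. Since the density of $\mu$ is positive almost everywhere on $\mathcal W$, the state $x_k$ almost surely belongs to
$$\{x\in Q:\exists u\ \ f(x,u)\in\Gamma\text{ and }\lambda(\mathrm{Post}(x,u)\setminus X^\circ)=0\}.$$
This set is closed, by continuity of $f$ and of translation in $L^1$, and it is contained in $X$. Minimality of $K$ gives $K\subseteq X$. So $Y\subseteq\Phi_0(Y)$, and $x_0\in Y\subseteq Z_0$. ∎

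All three case studies of [1] have invertible affine dynamics, and closed boxes for $Q$, $T$ and $\mathcal W$. The sets $Z_0$ in those studies are therefore the full almost-sure winning domains.

## 6 Examples and Limits

### 6.1 Analytical Examples

In these examples $\mathcal X=\mathbb R$, the noise is uniform, and the objective is reach-avoid.

**Example 6.1 (Finite convergence fails).** Let $f(x,u)=2x+u$ with $\mathcal U=\{-1,0,1\}$, and let $\mathcal W=[-\frac14,\frac14]$, $Q=[-1,1]$ and $T=[-\frac13,\frac13]$. For $y\in[\frac34,1]$, put $y'=\frac12(y+\frac34)$.

If $x>y'$, every input allows a successor larger than $y$. If $\frac13<x\le y'$, the input $-1$ gives the successor set $[2x-\frac54,\,2x-\frac34]\subseteq[-y,y]$. This set overlaps $(-s,s)$ whenever $s\ge\frac13$ and $x<s+\frac14$. By symmetry, $\Phi_0([-y,y])=[-y',y']$. In the same way, $\Phi_0(\mathbb R)=Q$.

The outer iterates thus have radii $\frac34+2^{-k-1}$ for $k\geq1$ and never stabilize, so [1, Corollary 4.14] does not apply. Our results give $\mathrm{Win}^{\rm p}=\mathrm{Win}^{\rm f}=Z_0=[-\frac34,\frac34]$.

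**Example 6.2 ($Z_0$ is unsound for general Borel maps).** Take a single input, $\mathcal W=[0,1]$, $Q=[0,2]$ and $T=(1,2]$. Let $f(x)=\frac1{2b}$ if $x$ is rational with reduced denominator $b$, and $f(x)=\frac12$ otherwise. Every successor set lies in $Q$ and overlaps $T$ in positive measure, so $Z_0=Q$. Successors are almost surely irrational, so $\mathrm{Win}^{\rm p}=Q$ as well.

From $[0,1]$, however, Player 1 can play round robin on the balls contained in $[0,1]$, choosing at step $k$ a rational with denominator larger than $k$. Then $f(x_k)\to0$, so every other ball is enabled only finitely often. The play is fair and avoids $T$. Hence $\mathrm{Win}^{\rm f}=T$.

**Example 6.3 (Boundedness is needed).** Take a single input, $Q=\mathbb R$, $\mathcal W=[0,1]$, $f(x)=2\lfloor x/2\rfloor$ and $T=2\mathbb Z+[0,\frac12]$. Along any play, the successor set is a fixed interval $[2i,2i+1]$. So every fair play reaches $T$. For fixed $J$ and large $i$, the constant play at $2i+1$ is $J$-fair and avoids $T$. Hence $\mathrm{Win}^{{\rm f},J}\ne\mathrm{Win}^{\rm f}$ for every $J$.

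### 6.2 Complexity of the Fair Winning Domain

Theorem 3.1 expresses fair winning in the form "there is $J$ such that for all $k$". This form is optimal.

**Theorem 6.4.** *For bounded objectives, semialgebraic data with rational coefficients and rational $x_0$, deciding $x_0\in\mathrm{Win}^{\rm f}$ is $\Sigma^0_2$-complete. Hardness holds for piecewise affine reach-avoid problems in $\mathbb R^3$ with two inputs and a box of disturbances. In particular, no algorithm computes a valid $J^*$ from the data.*

*Proof.* By Tarski's decision procedure, we can compute $J_0$, and given $J$ and $k$ we can decide whether $(x_0,q_{\rm in},c_{\rm in})\in Y_k$. Since $\mathrm{Win}^{\rm f}=\bigcup_{J\ge J_0}\Lambda_J$, the problem is in $\Sigma^0_2$. If $J^*$ were computable, it would be in $\Pi^0_1$, so the last claim follows from hardness.

It is $\Sigma^0_2$-hard to decide whether a two-counter machine diverges from $(m,0)$ for some $m\in\mathbb N$. This follows from the non-totality problem by Minsky's simulation [20], which stores counters as prime exponents. Let the simulated program first clear all counters except its input, and let the simulator halt on $m=0$.

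Take a machine with control states $0,\dots,N$, where $0$ is initial. Represent a counter value $c$ by any number in $(2^{-c-1},2^{-c}]$. Increments and decrements then halve and double this number, and a zero test compares it with $\frac12$. Represent a configuration by a *code*
$$e(p,s,t)=(p+s,\ t,\ -p-s-t),\qquad p\in\{0,\dots,N\},\quad s,t\in(0,1].$$
The map $e$ is injective, and one machine step is a piecewise affine map on codes.

Let $\mathcal X=\mathbb R^3$, $\mathcal U=\{0,1\}$, $\mathcal W=[-1,0]^3$ and $Q=[-N-3,N+3]^3$. Let $T$ consist of the points of $Q$ with negative coordinate sum, and put $x_0=(2,2,2)$. Define $f$ as follows.

- On a non-halting code, both inputs give the next code.
- On the cube $[1,2]^3$, input $0$ gives $x_0$.
- On that cube, input $1$ gives $e(0,s,1)$ if the first coordinate is $1+s$ with $s>0$.
- In all other cases, $f$ gives a fixed point outside $Q$.

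For a code $z$, the set $z+\mathcal W$ consists of $z$ itself and points of $T$. Also, $x_0+\mathcal W=[1,2]^3$.

Suppose that the machine diverges from $(m,0)$. Player 0 uses input $0$ until the first coordinate lies in $1+(2^{-m-1},2^{-m}]$, which fairness guarantees, and then uses input $1$. After that, the play either enters $T$ or follows non-halting codes forever. In the second case, (F1) gives a ball that is enabled infinitely often. This ball lies in the interior of a set $z+\mathcal W$ with $z$ a code, hence in $T$, so it is never served. That play is unfair. Therefore $x_0\in\mathrm{Win}^{\rm f}$.

Suppose that the machine halts from every $(m,0)$. Player 1 plays round robin as long as input $0$ is used. If input $1$ is ever used, Player 1 chooses the disturbance $0$ until the play leaves $Q$, which it does without entering $T$, and then resumes round robin. The play is fair and violates the objective. Therefore $x_0\notin\mathrm{Win}^{\rm f}$. ∎

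## 7 Conclusion

When the safe set is bounded, finitely many of the constraints of topological fairness determine the winning domain. This gives an exact safety fixed point for every ω-regular objective over Borel dynamics, with Borel finite-memory controllers from each winning state. It also shows that the $\epsilon$-fixed point of [1] is exact for small positive $\epsilon$. For reach-avoid objectives, and for Rabin objectives with memoryless controllers, the fair domain is the robust almost-sure domain.

Two questions remain: (i) for which classes of systems is the threshold $J^*$ computable, and (ii) what should replace the safety fixed point when the safe set is unbounded?
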